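# A Differentiable Universal Mapping for Kolmogorov's Superposition Theorem, with the Sharp Sobolev Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We construct a bounded, strictly increasing function $\psi$ on the real line whose weighted translates represent every continuous function on the $n$-dimensional unit cube, $n\ge2$, with $2n+1$ continuous outer functions. The function $\psi$ depends neither on $n$ nor on the weights, which need only have distinct subset sums. The translation step may depend on the weights, but it is the same for almost all of them. The function $\psi$ is differentiable everywhere, has a bounded derivative, and belongs locally to $W^{1+1/r,r}$ for all $1<r<\infty$; these exponents cannot be raised. More generally, within a natural class of translation-invariant Banach spaces, $\psi'$ can be placed in a given space exactly when that space does not consist of continuous functions. The condition on the weights is necessary, and the line cannot be replaced by a compact interval.*

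**Keywords**—Superpositions, Kolmogorov, Universal inner function, Sobolev and Besov spaces, Distinct subset sums, Feedforward neural networks.

Throughout, $\mathcal R$ is the real line, $\mathcal E=[0,1]$, and $C_c^\infty$ is the space of smooth compactly supported functions on $\mathcal R$. All functions are real-valued, $|A|$ is the Lebesgue measure of $A$, and $\|\cdot\|_r$ is the $L^r$ norm.

Kolmogorov (1957) proved that, for $n\ge2$, every continuous $f:\mathcal E^n\to\mathcal R$ can be written as

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q\Big[\sum_{p=1}^n\psi_{pq}(x_p)\Big],\tag{1}$$

with continuous $\Phi_q$ and with continuous $\psi_{pq}$ that do not depend on $f$. Sprecher (1965) replaced the $\psi_{pq}$ by weighted translates of one function. Sprecher (1993) then showed that, once a sequence of positive integrally independent weights is fixed, one continuous increasing function serves for all $n$. Here we make this function independent of the weights as well, and we determine how smooth it can be.

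**THEOREM 1.** *Let $a>0$, let $\Lambda$ be a countable set of sum-distinct vectors, and let $X$ be a standard space that is not contained in $C(\mathcal R)$. There is a strictly increasing function $\psi:\mathcal R\to(0,1)$, differentiable at every point, with $0\le\psi'\le1$ and $\psi'\in X$, for which the following holds. For every $n\ge2$ and every sum-distinct $\lambda\in\mathcal R^n$ there is a positive integer multiple $a_n=a_n(\lambda)$ of $a$ such that every continuous $f:\mathcal E^n\to\mathcal R$ has a representation*

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q\Big[\sum_{p=1}^n\lambda_p\psi(x_p+qa_n)\Big]\tag{2}$$

*with continuous $\Phi_q$ satisfying $\|\Phi_q\|_\infty\le2\|f\|_\infty$. One can take $a_n=a$ for every $\lambda\in\Lambda$ and, for each $n$, for almost every $\lambda\in\mathcal R^n$.*

A vector $\lambda$ of any length $n\ge2$ is **sum-distinct** if the $2^n$ sums $\sum_{p\in A}\lambda_p$, $A\subset\{1,\dots,n\}$, are distinct. Integrally independent weights have this property, and so do the weights $\lambda_p=2^{-p}$.

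A **standard space** is a Banach space $X$, continuously embedded in the distributions on $\mathcal R$, that contains $C_c^\infty$ as a dense subspace and satisfies, for $u\in C_c^\infty$:

- (X1) $\|u(\cdot-t)\|_X=\|u\|_X$ for all $t$;
- (X2) $\|gu\|_X\le C_g\|u\|_X$ for each $g\in C_c^\infty$;
- (X3) $\|u\|_X\le C\|u''\|_2$ when $u$ is supported in $[-1,1]$.

The Sobolev space $H^{1/2}(\mathcal R)$ is a standard space that contains discontinuous functions. A smaller choice of $X$ settles the Sobolev and Besov scales at once.

**THEOREM 2.** *For a suitable $X$, the function of Theorem 1 satisfies $\psi'\in B^{1/r}_{r,\tau}(\mathcal R)$ for all $1\le r\le\infty$ and $1<\tau\le\infty$. In particular, $\psi\in W^{1+1/r,r}_{\rm loc}$ for all $1<r<\infty$. For no $r$ can the order $1/r$ be raised, or the value $\tau=1$ be admitted.*

In the network reading of Hecht-Nielsen (1987), the first hidden layer can therefore use one Lipschitz, everywhere differentiable sigmoid of class $H^{3/2}_{\rm loc}$, with biases $qa$ and outgoing weights $2^{-p}$, whatever the number of inputs.

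The next theorem shows that the main hypotheses are needed. We regard a function given on a compact interval as extended continuously to $\mathcal R$.

**THEOREM 3.** *Let $n\ge2$, $\lambda\in\mathcal R^n$ and $t_1,\dots,t_N\in\mathcal R$, and let $\psi$ be continuous. Suppose that every continuous function on $\mathcal E^n$ has the form $\sum_{q=1}^N\Phi_q[\sum_p\lambda_p\psi(x_p+t_q)]$ with continuous $\Phi_q$. Then:*

*(a) $\lambda$ is sum-distinct.*

*(b) $\psi$ is not an indefinite integral of a locally Riemann integrable function.*

*(c) If all $t_q$ lie in $[0,L]$, and $\psi$ is strictly increasing and absolutely continuous on $[0,1+L]$, then $N\ge e^{\gamma(n-1)}$, where $\gamma>0$ depends only on $\psi$ and $L$.*

By (b), the conclusion of Theorem 1 holds for a standard space $X$ *if and only if* $X\not\subset C(\mathcal R)$. Sprecher (1993) states his theorem on the interval $[0,1+1/5!]$, and remarks that a half-line permits a step independent of $n$. By (c), an unbounded domain is unavoidable once a strictly increasing $\psi$ is to be absolutely continuous and to serve for all $n$ with $2n+1$ terms. For fixed inner functions, the number $2n+1$ cannot be lowered (Sternfeld, 1985).

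The best earlier smoothness result known to us is the Lipschitz condition. For fixed $n$, it was obtained by Fridman (1967) for (1) and by Sprecher (1972) for translates of one function; Actor and Knepley (2017) give an algorithm. Kahane (1975) derived it from a common change of variable in the inner functions, a device that does not preserve translates. Continuously differentiable inner functions are impossible (Vitushkin & Henkin, 1967; Kaufman, 1974), and the $C^2$ constructions of Song et al. (2025) give only approximate representations. The Lipschitz condition has accordingly been described as the best attainable (Actor & Knepley, 2017; Noorizadegan et al., 2025). Theorems 1 and 2 show that a further half derivative is available in $L^2$, and almost a whole one in $L^r$ for $r$ near 1.

Our result is an existence theorem and asserts no smoothness of the $\Phi_q$. We do not know whether $a_n=a$ can be achieved for all sum-distinct $\lambda$ simultaneously.

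The proof ends with Kolmogorov's iteration over families of cubes. To obtain the cubes, we insert short flat pieces into the rising parts of a function and short rising pieces into its flat parts, as in the Lipschitz constructions cited above. Values in general position are familiar from Hedberg (1971) and Kahane (1975). We add two things. First, the insertions can be made with arbitrarily small norm in $X$; this is a form of the principle that points have zero capacity in critical function spaces (Adams & Hedberg, 1996). Second, a dimension count shows that any given weight vector is obstructed by only boundedly many flat pieces, and a suitable step makes these harmless. Differentiability comes from an averaging inequality in the spirit of Zahorski (1950) and Katznelson and Stromberg (1974).

## CONSTRUCTION OF THE FUNCTION $\psi$

We fix $a$, $\Lambda$ and $X$ as in Theorem 1 and construct $\psi'$ as a limit of smooth functions. A *cutoff* is a function $\eta\in C_c^\infty$ with $0\le\eta\le1$ that equals 1 near the origin.

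**LEMMA 1.** *For every $0<r<1$ there are cutoffs supported in $(-r,r)$ with arbitrarily small norm in $X$.*

*Proof.* These cutoffs form a convex set $\mathcal C$. If their norms are bounded away from zero, the Hahn–Banach theorem gives a bounded linear functional $F$ on $X$ with $\kappa=\inf_{\mathcal C}F>0$. Choose $\eta\in\mathcal C$ with $F(\eta)<3\kappa/2$, and $\rho>0$ such that $\eta=1$ on $(-\rho,\rho)$.

Let $u\in C_c^\infty$ be supported in $(-\rho,\rho)$, with $u(0)=\|u\|_\infty=1$, and put $w=(\eta+u)/2$. Then $0\le w\le1$ and $w(0)=1$, so that $1-w(x)=O(x^2)$ and $w'(x)=O(|x|)$. For $0<t\le1$ the function

$$w_t(x)=w(x)+(1-w(x))\,\eta(x/t)$$

belongs to $\mathcal C$. The second derivative of $w_t-w$ is bounded uniformly in $t$ and supported in $[-t,t]$. By (X3), $w_t\to w$ in $X$ as $t\to0$. Hence $F(w)\ge\kappa$ and $F(u)=2F(w)-F(\eta)>\kappa/2$. By homogeneity and (X1),

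$$\|u\|_\infty\le 2\kappa^{-1}\|F\|\,\|u\|_X\tag{3}$$

for every $u\in C_c^\infty$ whose support has diameter less than $\rho$.

Now take any $v\in X$, and $u_j\in C_c^\infty$ converging to $v$ in $X$. If $g\in C_c^\infty$ has support of diameter less than $\rho$, then $gu_j$ converges uniformly, by (X2) and (3). Its limit as a distribution is $gv$, so $gv$ is continuous. It follows that $X\subset C(\mathcal R)$, contrary to hypothesis. ∎

**LEMMA 2.** *Let $g\in C_c^\infty$ be nonnegative, let $s\in\mathcal R$, and let $r,\varepsilon>0$. There is an $h\in C_c^\infty$, supported in $(s-r,s+r)$, such that $0\le h\le g$, $h=g$ near $s$, $\|h\|_X+\|h\|_1<\varepsilon$, and*

$$\frac1{|I|}\int_Ih\le h(x)+\varepsilon\quad\text{for every nondegenerate compact interval }I\text{ and every }x\in I.\tag{4}$$

*Proof.* We may take $s=0$. Let $0<\theta<1/2$, and let $M>1/\theta$ be an integer. Choose $0<r_1\le\min(r,\theta)$ so that $g$ oscillates by at most $\theta$ on $[-r_1,r_1]$. For $l=1,\dots,M$ in turn, use Lemma 1 to choose a cutoff $\eta_l$ supported in $(-r_l,r_l)$ with $\|\eta_l\|_X<\theta$. Then choose $\rho_l>0$ with $\eta_l=1$ on $[-\rho_l,\rho_l]$, and set $r_{l+1}=\theta\rho_l$. Put

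$$h=\frac1M\sum_{l=1}^Mg\eta_l .$$

Then $0\le h\le g$, $h=g$ near $0$, and $\|h\|_X+\|h\|_1\le(C_g+2\|g\|_\infty)\theta$.

Fix $x\in I$, and consider the mean of $g\eta_l$ over $I$.

- If $|x|\le\rho_l$, the mean is at most $\sup g\eta_l\le g(x)+\theta=(g\eta_l)(x)+\theta$.
- If $l\ge2$ and $|x|>\rho_{l-1}$, then either $I$ misses the support of $\eta_l$, or $|I|\ge\rho_{l-1}-r_l\ge\rho_{l-1}/2$. The mean is at most $4\theta\|g\|_\infty$.
- At most one index falls under neither case, namely the first $l$ with $|x|>\rho_l$. Its mean is at most $\|g\|_\infty$.

The mean of $h$ is thus at most $h(x)+\theta+5\theta\|g\|_\infty$. It remains to take $\theta$ small. ∎

We next describe the general position that is needed. Let $R\ge1$. By a *pair* we mean two distinct $n$-tuples $i,j\in\{1,\dots,R\}^n$. The *index set* of the pair is the set of their entries, of which there are at most $2n$. For $\lambda\in\mathcal R^n$ and $v\in\mathcal R^R$ put

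$$L_{ij}(\lambda,v)=\sum_{p=1}^n\lambda_p(v_{i_p}-v_{j_p}).\tag{5}$$

We call $v$ *generic* if the following hold for every $n\ge2$:

- (G1) $L_{ij}(\lambda,v)\ne0$ for every pair and every $\lambda\in\Lambda$ of length $n$;
- (G2) there is no sum-distinct $\lambda\in\mathcal R^n$ for which $L_{ij}(\lambda,v)$ vanishes for $n$ pairs with mutually disjoint index sets.

**LEMMA 3.** *Almost every $v\in\mathcal R^R$ is generic.*

*Proof.* Let $\lambda$ be sum-distinct. The coefficient of $v_r$ in (5) is

$$\sum_{p:\,i_p=r}\lambda_p-\sum_{p:\,j_p=r}\lambda_p .$$

Since $i\ne j$, the two sets of summation differ for some $r$. Hence $L_{ij}(\lambda,\cdot)$ is a nonzero linear form, and (G1) excludes only countably many hyperplanes.

For (G2), fix $n$, and fix $n$ pairs with mutually disjoint index sets. By homogeneity we may restrict $\lambda$ to the set $\Omega$ of sum-distinct unit vectors, which is open in the sphere of dimension $n-1$. For each $\lambda\in\Omega$, the $n$ forms in $v$ are nonzero and involve disjoint sets of variables, so they are linearly independent. Their common zeros in $\Omega\times\mathcal R^R$ therefore form a smooth manifold of dimension $(n-1)+R-n=R-1$. Its projection to $\mathcal R^R$ has measure zero. There are only countably many choices of $n$ and of the pairs. ∎

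Let $\mathcal G$ be the class of nonnegative $g\in C_c^\infty$ with the following properties. The support $K$ of $g$ is a finite, possibly empty, union of disjoint nondegenerate compact intervals, called *ramps*. The function $g$ is positive in the interior of each ramp, and

$$K\cap(K+ja)=\emptyset\quad\text{for all integers }j\ne0.\tag{6}$$

The components of $\mathcal R\setminus K$ are the *plateaus* of $g$. We number them $P_0,\dots,P_R$ from left to right. The function $\int_{-\infty}^xg$ has a constant value $v_r$ on $P_r$, and $0<v_1<\dots<v_R$. We call $v=(v_1,\dots,v_R)$ the *height vector* of $g$.

**LEMMA 4.** *Let $g\in\mathcal G$, let $\varepsilon,\delta>0$, and let $J$ be a compact interval. There are nonnegative $h,b\in C_c^\infty$ such that $\tilde g=g-h+b$ belongs to $\mathcal G$, has a generic height vector, and satisfies the following:*

*(a) $\|h\|_X+\|h\|_1+\|b\|_X+\|b\|_1+\|b\|_\infty<\varepsilon$, and $h$ satisfies (4).*

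*(b) Every plateau of $\tilde g$ that meets $J$ has length less than $\delta$. Every other plateau of $\tilde g$ has length less than $\delta$ or lies in a plateau of $g$.*

*(c) Every point of $\operatorname{supp}\tilde g\setminus\operatorname{supp}g$ lies within distance $\delta$ of $J$.*

*Proof.* Let $K=\operatorname{supp}g$. Extend $J$ by $\delta/2$ at each end, divide the result into intervals of length at most $\delta/3$, and select a point inside each. We can arrange that no two selected points are congruent modulo $a$, and that none is congruent to an endpoint of a ramp. Let $T$ be the set of selected points outside $K$. Every component of $\mathcal R\setminus(K\cup T)$ that meets $J$ has length less than $\delta$.

The set $S=K\cap(T+a\mathbb Z)$ is finite and lies in the interior of $K$. Apply Lemma 2 at each $s\in S$, with mutually disjoint supports and with tolerances whose sum is less than $\varepsilon/2$. Let $h$ be the sum of the resulting functions. Then $0\le h\le g$, $h=g$ near $S$, $\|h\|_X+\|h\|_1<\varepsilon/2$, and (4) holds.

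Choose $0<\rho<\delta/4$ so small that:

- the intervals $[s-2\rho,s+2\rho]$, $s\in S$, are disjoint and lie in the interior of $K$, and $h=g$ on them;
- the intervals $[t-\rho,t+\rho]+ja$, for $t\in T$ and $j\in\mathbb Z$, are disjoint, and those whose center is outside $K$ do not meet $K$.

Put

$$K'=K\setminus\bigcup_{s\in S}(s-2\rho,s+2\rho),\qquad\tilde K=K'\cup\bigcup_{t\in T}[t-\rho,t+\rho].$$

No interval $[t-\rho,t+\rho]+ja$ meets $K'$, because its center is either in $S$ or outside $K$. Hence $\tilde K$ satisfies (6). Each component of $\mathcal R\setminus\tilde K$ is either an interval $(s-2\rho,s+2\rho)$ or a subset of a component of $\mathcal R\setminus(K\cup T)$. So (b) and (c) hold for any member of $\mathcal G$ with support $\tilde K$.

Let $\tilde K$ have $R$ components. Choose $\beta_r\in C_c^\infty$ of integral 1, positive in the interior of the $r$th component and zero elsewhere. Put $b=\sum z_r\beta_r$ with all $z_r>0$. Since $g-h$ is nonnegative and vanishes outside $K'$, the function $\tilde g$ belongs to $\mathcal G$ and has support $\tilde K$. Assertion (a) holds when the $z_r$ are small. The $r$th height of $\tilde g$ is a constant plus $z_1+\dots+z_r$. The height vectors obtained from small positive $z_r$ thus fill an open set, and by Lemma 3 one of them is generic. ∎

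We now define functions $g_k\in\mathcal G$ and positive numbers $\varepsilon_k,\mu_k$ by induction, starting from $g_0=0$ and $\varepsilon_1=1/2$. Fix an enumeration of $\Lambda$. Suppose that $g_{k-1}$ and $\varepsilon_k$ are given.

*Choice of $g_k$.* Apply Lemma 4 to $g_{k-1}$ with $\varepsilon=\varepsilon_k/2$, $J=[-k,k]$ and $\delta=1/(2k)$. Let $K^*$ be the support of the result. By (6) and compactness, the distance $d$ from $K^*$ to $\bigcup_{j\ne0}(K^*+ja)$ is positive. Apply Lemma 4 again, to this result, with $\varepsilon=\varepsilon_k/2$, $J=\mathcal E$ and $\delta=\min(d,1/(2k))$. We obtain

$$g_k=g_{k-1}-h_k+b_k\in\mathcal G,\tag{7}$$

where $h_k,b_k\ge0$ satisfy Lemma 4(a) with $\varepsilon=\varepsilon_k$. Write $K_k$ for the support of $g_k$, write $v^k$ for its height vector, which is generic, and put $\psi_k(x)=\int_{-\infty}^xg_k$. We have:

- (P1) Every plateau of $g_k$ that meets $[-k,k]$ has length less than $1/(2k)$.
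- (P2) For each plateau $P$ of $g_k$, there is at most one integer $j$ with $ja\ge2$ such that $(P\cap\mathcal E)+ja$ meets $K_k$.

Property (P1) follows from Lemma 4(b). For (P2), Lemma 4(c) gives $K_k\cap[2,\infty)\subset K^*$. Two such integers $j\ne j'$ would give points $x,x'\in P\cap\mathcal E$ with $x+ja\in K^*$ and $x'+ja\in K^*+(j-j')a$. This is impossible, since $|x-x'|<d$.

*Choice of $\mu_k$.* Let $\Omega_{n,k}$ be the compact set of $\lambda\in[-k,k]^n$ whose $2^n$ subset sums differ mutually by at least $1/k$. Call a pair *close for $\lambda$* if $|L_{ij}(\lambda,v^k)|<\mu_k$. Take $\mu_k>0$ so small that:

- (M1) the first $k$ members of $\Lambda$ have no close pair;
- (M2) for $2\le n\le k$, the set of $\lambda\in[-k,k]^n$ that have a close pair has measure less than $2^{-k}$;
- (M3) for $2\le n\le k$, no $\lambda\in\Omega_{n,k}$ has $n$ close pairs with mutually disjoint index sets.

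Condition (M1) can be met by (G1). Condition (M2) can be met because the heights are distinct, so that each of the finitely many forms $L_{ij}(\cdot,v^k)$ is nonzero. For (M3), fix $n$ pairs with disjoint index sets. The largest of the corresponding numbers $|L_{ij}(\lambda,v^k)|$ is continuous in $\lambda$ and, by (G2), positive on $\Omega_{n,k}$. It is therefore bounded away from zero there, and there are only finitely many systems of pairs.

*Choice of $\varepsilon_{k+1}$.* By (P1) and compactness,

$$\sigma_k=\min_{|x|\le k-1}\,[\psi_k(x+1/k)-\psi_k(x)]>0 .$$

We complete the induction by setting

$$\varepsilon_{k+1}=\min\Big(\frac{\varepsilon_k}2,\ \frac{\mu_k}{6k^2},\ \frac{\sigma_k}5\Big).\tag{8}$$

**LEMMA 5.** *The functions $\psi_k$ converge uniformly to a strictly increasing function $\psi:\mathcal R\to(0,1)$, and*

$$\|\psi-\psi_k\|_\infty\le\frac{\mu_k}{3k^2}.\tag{9}$$

*The function $\psi$ is differentiable everywhere, $0\le\psi'\le1$, and $\psi'\in X$.*

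*Proof.* By (8), $\sum\varepsilon_k\le1$. Since $g_k\ge0$, formula (7) gives

$$\sum_{j\le k}h_j\le\sum_{j\le k}b_j\le1 .$$

Both series therefore converge at every point, and $g_k$ converges everywhere to a function $g$ with $0\le g\le1$. By Lemma 4(a), the sequence also converges in $L^1$ and in $X$. These limits agree as distributions, so $g\in X$; also $\int g\le1$.

Put $\psi(x)=\int_{-\infty}^xg$. Then $\|\psi-\psi_k\|_\infty\le\sum_{j>k}\varepsilon_j\le2\varepsilon_{k+1}$, which gives (9). It also gives $\psi(x+1/k)-\psi(x)\ge\sigma_k/5$ for $|x|\le k-1$. As $\psi$ is nondecreasing, it is strictly increasing, and its values lie in $(0,1)$.

Fix $x$ and put $e_k=\sum_{j>k}[h_j(x)+2\varepsilon_j]$, so that $e_k\to0$. We have $|g-g_k|\le\sum_{j>k}(h_j+b_j)$. Hence $|g(x)-g_k(x)|\le e_k$, and by (4) the mean of $|g-g_k|$ over any compact interval $I$ containing $x$ is at most $e_k$. Since $g_k$ is continuous,

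$$\limsup_{x\in I,\ |I|\to0}\ \frac1{|I|}\int_I|g-g(x)|\le2e_k .$$

Letting $k\to\infty$ shows that $\psi'(x)$ exists and equals $g(x)$. ∎

## PROOF OF THEOREM 1

Fix $n\ge2$ and a sum-distinct $\lambda\in\mathcal R^n$. We say that a number $c>0$ is *suitable at stage $k$* if some family $\mathcal P\subset\{P_1,\dots,P_R\}$ of plateaus of $g_k$ has these two properties:

- (S1) No pair formed from indices of members of $\mathcal P$ is close for $\lambda$.
- (S2) For every $x\in\mathcal E$, the point $x+qc$ lies in a member of $\mathcal P$ for all but at most one of $q=0,1,\dots,2n$.

**LEMMA 6.** *Some positive integer multiple of $a$ is suitable at infinitely many stages. If $\lambda\in\Lambda$, and also for almost every $\lambda\in\mathcal R^n$, the number $a$ is suitable at all sufficiently late stages.*

*Proof.* We begin with the second assertion. If $\lambda\in\Lambda$, then by (M1) it has no close pair when $k$ is large. The same holds for almost every $\lambda$, by (M2) and the Borel–Cantelli lemma. Take $\mathcal P=\{P_1,\dots,P_R\}$. By (P1), $P_0$ does not meet $[0,\infty)$. By (6), at most one of the points $x+qa$ lies in $K_k$. This proves (S2).

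Now let $\lambda$ be any sum-distinct vector. Choose an integer multiple $c_0\ge2$ of $a$, and put

$$c_l=(2n+1)^lc_0,\qquad l=0,1,\dots,2n(n-1).$$

The numbers $qc_l$ with $1\le q\le2n$ are distinct positive multiples of $c_0$. Hence $\mathcal E$ and the intervals $\mathcal E+qc_l$ are at mutual distances of at least 1. Let $k\ge n$ be so large that all these intervals lie in $[-k,k]$ and that $\lambda\in\Omega_{n,k}$. By (P1), no plateau meets two of the intervals.

Take a maximal family of close pairs with mutually disjoint index sets. By (M3) it has at most $n-1$ members. Call a plateau *exceptional* if its index occurs in this family. There are at most $2n(n-1)$ exceptional plateaus. By maximality, the other plateaus among $P_1,\dots,P_R$ form a family $\mathcal P$ that satisfies (S1).

Say that an exceptional plateau $P$ *excludes* $l$ if, for some $1\le q\le2n$, either $P$ meets $\mathcal E+qc_l$, or $(P\cap\mathcal E)+qc_l$ meets $K_k$. If $P$ misses $\mathcal E$, only the first alternative can occur, and it occurs for at most one $l$. If $P$ meets $\mathcal E$, only the second can occur, and by (P2) it occurs for at most one $l$. There are $2n(n-1)+1$ values of $l$, so one of them is not excluded.

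For this $l$ we verify (S2). Let $x\in\mathcal E$. None of the points $x+qc_l$ with $q\ge1$ lies in an exceptional plateau. If $x$ itself lies in one, then none of these points lies in $K_k$ either, and only $q=0$ fails. If $x$ lies in no exceptional plateau, a value of $q$ can fail only when $x+qc_l\in K_k$, and by (6) this happens at most once.

Thus at every late stage one of the finitely many $c_l$ is suitable, and some $c_l$ is suitable infinitely often. ∎

Let $a_n$ be a number supplied by Lemma 6, with $a_n=a$ in the cases covered by its second assertion. Put

$$\xi_q(x)=\sum_{p=1}^n\lambda_p\psi(x_p+qa_n).$$

The remaining argument is Kolmogorov's.

**LEMMA 7.** *For every continuous $f$ on $\mathcal E^n$ there are continuous functions $\varphi_0,\dots,\varphi_{2n}$ on $\mathcal R$ with*

$$\|\varphi_q\|_\infty\le\frac{\|f\|_\infty}{2n+1},\qquad\Big\|f-\sum_{q=0}^{2n}\varphi_q\circ\xi_q\Big\|_\infty\le\frac{4n+1}{4n+2}\,\|f\|_\infty .\tag{10}$$

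*Proof.* We may assume that $\|f\|_\infty=1$. Choose a stage $k$ at which $a_n$ is suitable, with $k\ge n$, $k\ge2na_n+1$ and $k\ge\max|\lambda_p|$. Take it so late that $f$ oscillates by at most $1/(4n+2)$ on sets of diameter at most $\sqrt n/k$. For each $n$-tuple $i$ of indices of members of $\mathcal P$, consider the box

$$Q^q(i)=\{x\in\mathcal E^n:\ x_p+qa_n\in P_{i_p}\text{ for }p=1,\dots,n\}.$$

By (P1), its diameter is at most $\sqrt n/k$. Since $\sum|\lambda_p|\le k^2$, inequality (9) shows that $\xi_q$ maps $Q^q(i)$ into the closed interval $\Delta(i)$ with center $\sum_p\lambda_pv^k_{i_p}$ and radius $\mu_k/3$. By (S1), these finitely many intervals are disjoint.

For each nonempty $Q^q(i)$, choose a point $y$ in it and set $\varphi_q=f(y)/(2n+1)$ on $\Delta(i)$. Extend $\varphi_q$ continuously to $\mathcal R$ with $|\varphi_q|\le1/(2n+1)$.

Let $x\in\mathcal E^n$. If $x$ lies in a box $Q^q(i)$, then

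$$\Big|\frac{f(x)}{2n+1}-\varphi_q(\xi_q(x))\Big|\le\frac1{(2n+1)(4n+2)}.$$

By (S2), applied to each coordinate, there are at most $n$ other values of $q$. For those, the left side is at most $2/(2n+1)$. Summing over $q$ gives the bound $1/(4n+2)+2n/(2n+1)$, which is (10). ∎

Apply Lemma 7 to $f$, then to the remainder, and so on. For each $q$, the functions obtained form a uniformly convergent series. Its sum $\Phi_q$ is continuous, and

$$\|\Phi_q\|_\infty\le\frac{\|f\|_\infty}{2n+1}\sum_{j=0}^\infty\Big(\frac{4n+1}{4n+2}\Big)^j=2\|f\|_\infty .$$

The remainders tend uniformly to zero, so (2) holds. Together with Lemma 5, this proves Theorem 1. ∎

## PROOF OF THEOREM 2

Let $\omega_1(u,t)$ and $\omega_2(u,t)$ be the first and second moduli of smoothness of $u$ in $L^1(\mathcal R)$, and put

$$N_\tau(u)=\|u\|_1+\big\|\big(2^l\omega_2(u,2^{-l})\big)_{l\ge0}\big\|_{\ell^\tau}.$$

We use the following standard facts about Besov spaces on the line (Triebel, 1983), for $1\le r,\tau\le\infty$:

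- $N_\tau$ is an equivalent norm on $B^1_{1,\tau}$, and $B^1_{1,\tau}\subset B^{1/r}_{r,\tau}$.
- $B^1_{1,\infty}\subset B^{1/2}_{1,\infty}$, so that $\omega_1(u,t)\le Ct^{1/2}N_\infty(u)$.
- $B^{1/r}_{r,r}=W^{1/r,r}$ when $1<r<\infty$.
- The spaces $B^{1/r}_{r,1}$, and $B^s_{r,\tau}$ with $s>1/r$, consist of continuous functions.

The last fact and Theorem 3(b) give the final assertion of Theorem 2. For the other assertions, consider the Banach space of all $u\in L^1$ for which

$$\|u\|_X=\sum_{j=1}^\infty2^{-j}N_{1+1/j}(u)$$

is finite, and let $X$ be the closure of $C_c^\infty$ in it. Then $X\subset B^1_{1,\tau}$ for every $\tau>1$. It suffices to show that $X$ is standard and is not contained in $C(\mathcal R)$.

Property (X1) is clear, and (X3) follows from $\omega_2(u,t)\le t^2\|u''\|_1$. The product rule for second differences gives

$$\omega_2(gu,t)\le C_g\,[\omega_2(u,t)+t\,\omega_1(u,t)+t^2\|u\|_1].$$

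With the bound on $\omega_1$ and the inequality $N_\infty\le N_\tau$, this yields $N_\tau(gu)\le C'_gN_\tau(u)$, where $C'_g$ does not depend on $\tau$. Hence (X2) holds.

Let $\eta$ be a cutoff. Since $\omega_2(\eta,t)\le C\min(1,t^2)$, scaling gives

$$2^l\omega_2\big(\eta(2^k\cdot),2^{-l}\big)\le C\,2^{-|k-l|}.$$

By Young's inequality for sequences,

$$N_\tau\Big(\sum_{k\ge1}z_k\,\eta(2^k\cdot)\Big)\le C\|z\|_{\ell^\tau},$$

with $C$ independent of $\tau$. The sequence $z_k=1/k$ has norm at most $j+1$ in $\ell^{1+1/j}$. By dominated convergence in the sum over $j$, the series $\sum k^{-1}\eta(2^kx)$ converges in $X$. Its sum tends to infinity as $x\to0$, so $X\not\subset C(\mathcal R)$. ∎

## PROOF OF THEOREM 3

In this section $\xi_q(x)=\sum_p\lambda_p\psi(x_p+t_q)$. If two distinct subsets of $\{1,\dots,n\}$ have the same sum of weights, their indicator vectors are distinct points of $\mathcal E^n$ that no $\xi_q$ separates. This proves (a). In particular, no $\lambda_p$ is zero.

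For (b) and (c) we test the representation against measures, as in Kaufman (1974) and Sternfeld (1985).

**LEMMA 8.** *Under the hypothesis of Theorem 3, there are no Borel sets $A_1,\dots,A_{n-1}\subset\mathcal E$ of positive measure with the following property: for each $q$ there is a $p\le n-1$ such that $\psi(\cdot+t_q)$ either is constant on $A_p$ or has a finite nonzero derivative almost everywhere on $A_p$.*

*Proof.* By the open mapping theorem, every continuous $f$ has a representation in which $|\Phi_q|\le C\|f\|_\infty$ on $\xi_q(\mathcal E^n)$. Hence every finite signed Borel measure $m$ on $\mathcal E^n$ satisfies

$$\|m\|\le C\sum_{q=1}^N\|(\xi_q)_*m\|,\tag{11}$$

where $(\xi_q)_*m$ is the image measure and the norm is total variation.

Suppose that the sets exist. For $p<n$, let $m_p$ be an absolutely continuous signed measure carried by $A_p$, with norm 1 and total mass 0. Let $m_n=\delta_y-\delta_0$, where $0<y\le1$. The product $m$ of these measures has norm 2, and

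$$(\xi_q)_*m=\nu_{1q}*\dots*\nu_{nq},$$

where $\nu_{pq}$ is the image of $m_p$ under $\phi_{pq}=\lambda_p\psi(\cdot+t_q)$.

Fix $q$, take the corresponding $p$, and write $\phi=\phi_{pq}$. We claim that $\nu_{pq}$ is absolutely continuous. If $\phi$ is constant on $A_p$, then $\nu_{pq}=0$. Otherwise, almost all of $A_p$ is covered by the closed sets

$$\{x:\ |\phi(x')-\phi(x)|\ge|x'-x|/j\ \text{ whenever }|x'-x|\le1/j\},\qquad j=1,2,\dots$$

On a part of the $j$th set of diameter at most $1/j$, the function $\phi$ is injective and has a Lipschitz inverse. The preimage of a null set therefore meets $A_p$ in a null set, and the claim follows.

Consequently $\nu_{1q}*\dots*\nu_{n-1,q}$ has a density $w_q\in L^1$, which does not depend on $y$. Translation is continuous in $L^1$, so

$$\|(\xi_q)_*m\|=\big\|w_q(\cdot-\phi_{nq}(y))-w_q(\cdot-\phi_{nq}(0))\big\|_1\to0\quad\text{as }y\to0 .$$

This holds for every $q$ and contradicts (11). ∎

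To prove (b), suppose that $\psi$ is an indefinite integral of a locally Riemann integrable function $g$. Then $g$ is continuous almost everywhere. On any open interval, either $g$ vanishes at all its points of continuity and $\psi$ is constant, or there is a subinterval on which $\psi'=g\ne0$ almost everywhere. Applying this to the $N$ translates in turn gives an interval $A_1\subset\mathcal E$ on which each $\psi(\cdot+t_q)$ has one of these two properties. With $A_p=\mathcal E$ for the remaining $p$, this contradicts Lemma 8.

To prove (c), let $A$ be the set of points of $(0,1+L)$ at which $\psi$ has a finite positive derivative. For $t\in[0,L]$ we have $\int_t^{t+1}\psi'=\psi(t+1)-\psi(t)>0$. The continuous function $t\mapsto|A\cap[t,t+1]|$ therefore has a positive minimum $\gamma$ on $[0,L]$. Each set $D_q=\mathcal E\cap(A-t_q)$ has measure at least $\gamma$.

Choose $x_1,\dots,x_{n-1}$ independently and uniformly in $\mathcal E$. The probability that some $D_q$ contains none of them is at most

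$$N(1-\gamma)^{n-1}\le Ne^{-\gamma(n-1)}.$$

Suppose that this is less than 1. Almost surely, each $x_p$ lies in a cell of positive measure of the finite partition of $\mathcal E$ generated by the $D_q$. So there is a choice of points for which these cells $A_1,\dots,A_{n-1}$ have positive measure and every $D_q$ contains one of the cells. This contradicts Lemma 8. Hence $N\ge e^{\gamma(n-1)}$. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal R$, $\mathcal E$ | real line, interval $[0,1]$ |
| $X$ | standard space containing $\psi'$ |
| $W^{s,r}$, $B^s_{r,\tau}$ | Sobolev and Besov spaces; $H^s=W^{s,2}$ |
| $\Lambda$ | prescribed countable set of weight vectors |
| $g_k$, $\psi_k$ | smooth approximations to $\psi'$ and $\psi$ |
| $K_k$, $P_r$, $v^k$ | support, plateaus and height vector of $g_k$ |
| $\varepsilon_k$, $\mu_k$ | tolerance and separation margin at stage $k$ |
| $\xi_q$ | argument of the $q$th outer function |
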